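\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\her}{\widehat{er}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{Sharp Thresholds for Multi-task and\\ Lifelong Learning of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pentina and Ben-David showed that the cost of learning a kernel from a family of finite pseudodimension disappears as the number of tasks grows. We determine how far this assumption can be relaxed. For margin $\gamma$ it suffices that the fat-shattering dimension of the family be finite at a single scale: below $\gamma^2$ for multi-task learning, and below $\gamma^2/2$ for lifelong learning. Both constants are optimal. At scale $\gamma^2/2$ lifelong learning can fail completely. For every learner, even one that may output any bounded kernel, and for every positive target margin, there is a fixed realizable environment on which the error stays near $1/2$ for all numbers of tasks and examples. In particular, no lifelong kernel learner on $[0,1]$ is universally consistent.
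\end{abstract}

\section{Introduction}

A learner that meets many related classification problems can hope to find a kernel that suits all of them. Pentina and Ben-David~\cite{PB} proved that this works if the kernel comes from a family $\K$ of finite pseudodimension $d_\phi$. Suppose that there are $n$ tasks with $m$ examples each, the margin is $\gamma$, and the kernels are bounded by $B$. Their bound on the estimation error is $\tilde O(\sqrt{(B/\gamma^2+d_\phi/n)/m})$ in the multi-task scenario, where the learner is tested on the observed tasks. It has a further term $\tilde O(\sqrt{d_\phi/n})$ in the lifelong scenario, where the learned kernel is tested on new tasks. In both cases the family ceases to matter as $n\to\infty$.

We ask which assumption on $\K$ this conclusion really needs. Pseudodimension reacts to arbitrarily small changes of kernel values, and it is infinite already for mixtures of Gaussian kernels. One may even suspect that no assumption is needed if arbitrarily slow convergence is acceptable, as in ordinary classification.

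We answer in terms of the fat-shattering dimension $d_\alpha(\K)$, which ignores deviations of kernel values of size at most $\alpha$. Suppose that all we know is that $d_\alpha(\K)$ is finite for one $\alpha$. There are three regimes.
\begin{itemize}
\item If $\alpha<\gamma^2/2$, both guarantees survive with $d_\alpha$ in place of $d_\phi$. Empirical risk minimization finds a kernel for future tasks with any margin below $\sqrt{\gamma^2-2\alpha}$. For $\gamma^2\le B/2$ this margin is optimal up to a factor of four.
\item If $\gamma^2/2\le\alpha<\gamma^2$, multi-task learning remains possible, but it may be impossible to learn a kernel with any positive margin, at any rate of convergence.
\item If $\alpha\ge\gamma^2$, multi-task learning may be impossible as well.
\end{itemize}
In the first two regimes the worst-case number of points per task that can be shattered as $n\to\infty$ is exactly $\lfloor(B-\alpha)/(\gamma^2-\alpha)\rfloor$.

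Our main result is the impossibility in the second regime (Theorems~\ref{thm:q} and~\ref{thm:main}). The hard environment does not depend on the sample size, and the learner may output kernels outside $\K$. In our construction the tasks overlap in the pattern of an uncountable forest. A good kernel exists because its values can be propagated along each tree. A spectral gap shows that no kernel with a separable feature space is good, and a random relabeling of the inputs prevents every learner from doing better than such kernels.

\subsection{Related previous work}

\noindent\textbf{Multi-task and Lifelong Learning.}
The model of task environments is due to Baxter~\cite{Baxter}, and the work closest to ours is~\cite{PB}. Later, Aliakbarpour et al.~\cite{Ali} and Y.~Alon et al.~\cite{YAlon} studied how few examples per task suffice to choose a representation or a hypothesis class. Hanneke and Kpotufe~\cite{HK} proved limits on adaptation to unknown task relatedness. These results do not address which kernel families can be learned. We know of no earlier lower bound that excludes consistency for learners allowed to output an arbitrary kernel.

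\noindent\textbf{Learning Kernels.}
Srebro and Ben-David~\cite{SB} introduced the pseudodimension of kernel families. Their argument, which is reused in~\cite{PB}, covers $\K$ at a scale of order $\gamma^2/m$. Our scale does not depend on $m$. Rademacher methods~\cite{YC,CMR} also apply to convex hulls of kernels, but do not locate a critical scale. It is known that a learnable class need not admit a large-margin kernel~\cite{BES}, and our use of spectral norms to bound margins follows Forster~\cite{Forster}. In our example a large-margin kernel does exist, and the obstacle is to find it.

\noindent\textbf{Scale-sensitive Dimensions and Consistency.}
Fat-shattering was introduced to learning theory in~\cite{KS}. The optimal scales for learning a single real-valued class were found by Long~\cite{Long} and Aiyer et al.~\cite{Aiyer}. Our covering lemma (Lemma~\ref{lem:cells}) is a version of the bound in~\cite{Aiyer}, which rests on~\cite{AHHM}, and we claim no novelty for it. Ashlagi et al.~\cite{Ashlagi} found a sharp margin threshold for a different problem, single-task classification with distance functions. Universally consistent classifiers exist in all separable metric spaces, and a metric space without one can exist only under a large cardinal hypothesis~\cite{HKSW}. Our counterexample uses only Borel objects on $[0,1]$.

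Section~\ref{sec:prel} contains the definitions and tools. Section~\ref{sec:mt} establishes the threshold $\gamma^2$ and Section~\ref{sec:ll} the threshold $\gamma^2/2$. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Formal Setup}

The input space $X$ is a standard Borel space and $Y=\{-1,1\}$. A \emph{kernel} is a Borel function $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $X$ to a Hilbert space. As in~\cite{PB}, this space is arbitrary. We call $K$ \emph{separable} if $K(x,x')=\sum_if_i(x)f_i(x')$ for countably many Borel functions $f_i$, and \emph{$B$-bounded} if $K(x,x)\le B$ for all $x$. Throughout, $\K$ is a family of $B$-bounded kernels and $0<\gamma<\sqrt B$. We put
\[
\F_K=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\},\qquad \mathbb H^n=\bigcup_{K\in\K}\F_K^n .
\]
A \emph{task} is a distribution $P$ on $X\times Y$, with margin errors
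\[
er_P^\gamma(h)=P\{yh(x)<\gamma\},\qquad er^\gamma_P(\F_K)=\inf_{h\in\F_K}er^\gamma_P(h).
\]
We write $\her^\gamma_{\mathbf s}(\F_K)$ when $P$ is the empirical distribution of a sample $\mathbf s$. The learner receives independent samples $z=(\mathbf z_1,\dots,\mathbf z_n)$ with $\mathbf z_i\sim P_i^m$, and $\her_z^\gamma(\F_K)=\frac1n\sum_i\her^\gamma_{\mathbf z_i}(\F_K)$.

In the multi-task scenario $P_1,\dots,P_n$ are fixed. The learner outputs arbitrary classifiers $\hat{\mathbf h}=(\hat h_1,\dots,\hat h_n)$, and $er(\hat{\mathbf h})$ is their average misclassification probability. It competes with $er^\gamma(\mathbf h)=\frac1n\sum_ier^\gamma_{P_i}(h_i)$ for $\mathbf h\in\mathbb H^n$.

In the lifelong scenario the tasks are drawn independently from an \emph{environment} $Q$, and $er^\gamma_Q(\F_K)=\E_{P\sim Q}\,er_P^\gamma(\F_K)$. We call $Q$ \emph{$\gamma$-realizable} by $\K$ if $er^\gamma_Q(\F_K)=0$ for some $K\in\K$. A \emph{kernel learner} maps $z$ and a random seed to a $B$-bounded kernel $\hat K$, not necessarily in $\K$. For each $n$ and $m$ we require $\hat K(x,x')$ to be jointly Borel in $z$, the seed, $x$ and $x'$. The output is evaluated by $er^{\gamma'}_Q(\F_{\hat K})$ for a target margin $\gamma'>0$. Some positive margin has to be demanded, because the \emph{identity kernel} $B\cdot\mathbf 1[x=x']$ separates any labeling of any finite set.

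In the upper bounds we make the customary assumption that the suprema and selections involved are measurable.

\subsection{Covers and Scale-sensitive Dimensions}

\begin{definition}
For $\alpha\ge0$, the family $\K$ $\alpha$-shatters the pairs $(x_1,x_1'),\dots,$ $(x_d,x_d')$ if there are thresholds $t_1,\dots,t_d$ such that for every $b\in\{-1,1\}^d$ some $K\in\K$ satisfies $b_i(K(x_i,x_i')-t_i)>\alpha$ for all $i$. The supremum of such $d$ is denoted by $d_\alpha(\K)$.
\end{definition}
The dimension $d_\alpha$ is nonincreasing in $\alpha$ and never exceeds $d_\phi$. It is zero exactly when, at every pair, the values of all kernels in $\K$ lie in an interval of length $2\alpha$.

We compare kernels through the sets they separate, using the standard dual description of the margin. This is what removes the dependence of the scale on $m$.

\begin{lemma}\label{lem:dual}
Let $(x_1,y_1),\dots,(x_k,y_k)$ be labeled points. Some $h\in\F_K$ satisfies $y_ih(x_i)\ge\gamma$ for all $i$ if and only if
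\begin{equation}\label{eq:dual}
\min_p\sum_{i,j}p_ip_jy_iy_jK(x_i,x_j)\ge\gamma^2,
\end{equation}
where $p$ ranges over probability vectors. Consequently, if $|K-K'|\le\delta$ on all pairs of inputs of a sample $\mathbf s$, and $\gamma'>0$ satisfies $\gamma'^2\le\gamma^2-\delta$, then $\her^{\gamma'}_{\mathbf s}(\F_{K'})\le\her^\gamma_{\mathbf s}(\F_K)$.
\end{lemma}
\begin{proof}
By the minimax theorem,
\[
\max_{\|w\|\le1}\min_iy_i\langle w,\phi(x_i)\rangle=\min_p\Big\|\sum_ip_iy_i\phi(x_i)\Big\|.
\]
This is the first claim. Replacing $K$ by $K'$ changes the left side of~\eqref{eq:dual} by at most $\delta$. Apply this to a largest subsample that $\F_K$ separates with margin $\gamma$.\qed
\end{proof}

The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cells}
Let $d_\alpha(\K)\le d$ and $0<\eta\le B$. Given $M$ pairs of inputs, $\K$ can be partitioned into at most $\exp(2d\ln^2(4MB/\eta))$ cells so that two kernels in the same cell differ by at most $2\alpha+\eta$ on each of these pairs.
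\end{lemma}

A cell has diameter about $2\alpha$, but lies within about $\alpha$ of its center. The center need not be positive semidefinite, so it cannot serve as a kernel. The Perceptron can nevertheless use it, as the following variant of Novikoff's argument~\cite{Novikoff} shows. This is the reason for the two different thresholds.

\begin{lemma}\label{lem:count}
Let $d_\alpha(\K)\le d$ and $0<\eta\le\gamma^2-\alpha$. Put $a=\alpha+\eta/2$ and $k=\lfloor(B-a)/(\gamma^2-a)\rfloor$. For any sets $S_1,\dots,S_n\subset X$ of size at most $m$ there is a set $\mathcal C$ of labelings $c=(c_1,\dots,c_n)$, $c_i:S_i\to Y$, with
\[
|\mathcal C|\le\exp\Big(2d\ln^2\frac{4nm^2B}{\eta}\Big)\Big(\sum_{j\le k}\binom mj\Big)^n,
\]
such that for every $\mathbf h\in\mathbb H^n$ some $c\in\mathcal C$ satisfies $c_i(x)=\sign\,h_i(x)$ whenever $x\in S_i$ and $|h_i(x)|\ge\gamma$.
\end{lemma}
\begin{proof}
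Apply Lemma~\ref{lem:cells} to the pairs in $\bigcup_iS_i\times S_i$. Let $\mathbf h\in\F_K^n$, and let $\bar K(x,x')$ be the midpoint of the range of values taken at $(x,x')$ by the cell of $K$. Then $\bar K$ is symmetric and $|K-\bar K|\le a$ on these pairs.

Fix $i$ and scan $S_i$ in a fixed order, starting with $U=\emptyset$. At $x$, guess the label $\sign\sum_{x'\in U}c_i(x')\bar K(x',x)$, with $\sign\,0=1$. If $|h_i(x)|\ge\gamma$ and the guess differs from $\sign\,h_i(x)$, let $c_i(x)$ be the opposite of the guess and add $x$ to $U$. Otherwise let $c_i(x)$ be the guess. The labeling $c_i$ agrees with $h_i$ as required, and it is determined by the cell and the final set $U$.

Let $u=|U|$. By the update rule, the sum of $c_i(x)c_i(x')\bar K(x,x')$ over distinct $x,x'\in U$ is nonpositive. Therefore
\[
u^2\gamma^2\le\Big(\sum_{x\in U}c_i(x)h_i(x)\Big)^2\le\sum_{x,x'\in U}c_i(x)c_i(x')K(x,x')\le uB+u(u-1)a .
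\]
Hence $u\le k$. Counting the cells and the possible sets $U$ proves the lemma.\qed
\end{proof}

\subsection{Dimensions of some families of kernels}

Two simple examples show that $d_\alpha$ can be small when $d_\phi$ is infinite.
\begin{itemize}
\item If every kernel in $\K$ is uniformly within $\alpha$ of a member of a family of pseudodimension $d$, then $d_\alpha(\K)\le d$. This is immediate from the definition.
\item If $X$ is a metric space and every kernel in $\K$ is a nonnegative nonincreasing function of the distance, then $d_\alpha(\K)\le B/(2\alpha)$. Indeed, sort $\alpha$-shattered pairs by distance. The pattern $b_i=-1$, $b_{i+1}=1$ forces $t_{i+1}+\alpha<t_i-\alpha$, so the intervals $[t_i-\alpha,t_i+\alpha]$ are disjoint subsets of $[0,B]$. This covers all mixtures of isotropic Gaussian kernels on a Euclidean space. Their pseudodimension is infinite, because Gaussians of different widths are linearly independent.
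\end{itemize}

\section{Multi-task Kernel Learning}\label{sec:mt}

The role of $B/\gamma^2$ is now played by
\[
\kappa_\alpha=\frac{B-\alpha}{\gamma^2-\alpha}\quad\text{for }\alpha<\gamma^2,\qquad\kappa_\alpha=\infty\quad\text{for }\alpha\ge\gamma^2 .
\]

\begin{theorem}\label{thm:mtup}
Let $\alpha<\gamma^2$, $d_\alpha(\K)\le d$ and $m\ge2$. There is a learner such that for all tasks $P_1,\dots,P_n$,
\[
\E\,er(\hat{\mathbf h})\le\inf_{\mathbf h\in\mathbb H^n}er^\gamma(\mathbf h)+\sqrt{\frac{12}m\Big(\kappa_\alpha\ln(m+1)+\frac dn\ln^2\frac{4nm^2B}{\gamma^2-\alpha}\Big)} .
\]
\end{theorem}
\begin{proof}
Let $p=\lfloor m/2\rfloor\ge m/3$ and keep the first $2p$ examples $(x_{ij},y_{ij})$ of every task. Apply Lemma~\ref{lem:count} with $\eta=\gamma^2-\alpha$ to the sets $S_i=\{x_{i1},\dots,x_{i,2p}\}$. Then $k\le2\kappa_\alpha$, so
\[
\ln|\mathcal C|\le2n\kappa_\alpha\ln(m+1)+2d\ln^2\frac{4nm^2B}{\gamma^2-\alpha}.
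\]
Let $e_1(c)$ and $e_2(c)$ be the fractions of mistakes of $c$ at the positions $j\le p$ and $j>p$. Let $\hat c$ minimize $e_1$ over $\mathcal C$, with ties broken by an order that depends only on the sets $S_i$. To classify an input $x$ for task $i$, the learner replaces $x_{i,2p}$ by $x$, computes $\hat c$, and answers $\hat c_i(x)$.

The labeling $\hat c$ uses neither the labels at the positions $j>p$ nor the order of these positions within a task. By exchangeability, $\E\,er(\hat{\mathbf h})=\E\,e_2(\hat c)$. Exchanging examples $j$ and $p+j$ of a task preserves both $\mathcal C$ and the distribution of the data. Performing these $np$ exchanges independently at random, we get from Hoeffding's maximal inequality that
\[
\E\max_{c\in\mathcal C}\,(e_2(c)-e_1(c))\le\sqrt{2\ln|\mathcal C|/(np)} .
\]
Finally, Lemma~\ref{lem:count} gives $\E\,e_1(\hat c)\le er^\gamma(\mathbf h)$ for every $\mathbf h\in\mathbb H^n$.\qed
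\end{proof}

This bound is optimal up to logarithms at every scale.

\begin{theorem}\label{thm:mtlow}
There is an absolute constant $c>0$ with the following property. For all $\alpha\ge0$ and integers $d\ge0$ there is a family with $d_\alpha(\K)\le d$ such that, for all $n,m$ and every learner, some tasks $P_1,\dots,P_n$ satisfy
\[
\E\,er(\hat{\mathbf h})\ge\inf_{\mathbf h\in\mathbb H^n}er^\gamma(\mathbf h)+c\min\Big\{1,\sqrt{\frac{\kappa_\alpha+d/n}m}\Big\}.
\]
\end{theorem}
\begin{proof}
We use the classical lower bound for agnostic learning~\cite[Chapter~5]{AB} in its average-case form. For all $k,s\ge1$ there is a prior over tasks on $k$ points under which every learner with $s$ examples has expected error at least $c_0\min\{1,\sqrt{k/s}\}$ above that of the best labeling, where $c_0>0$ is absolute.

Since $d_\alpha$ is nonincreasing in $\alpha$, we may assume that $\alpha\le\gamma^2$. Let $X$ be the disjoint union of $\mathbb N$ and a set $D$ of $d$ points. For every $f:X\to Y$ let
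\[
K_f(x,x')=\begin{cases}(B-\alpha)\mathbf 1[x=x']+\alpha f(x)f(x')&x,x'\in\mathbb N,\\ Bf(x)f(x')&x,x'\in D,\\0&\text{otherwise.}\end{cases}
\]
Only pairs in $D\times D$ can be $\alpha$-shattered, and there are at most $2^d$ restrictions to $D\times D$. So this family has $d_\alpha\le d$.

For $k$ points of $\mathbb N$ labeled by $f$, the left side of~\eqref{eq:dual} for $K_f$ equals $\alpha+(B-\alpha)/k$. This is at least $\gamma^2$ for $k=\lfloor\min\{\kappa_\alpha,m\}\rfloor$. Place the tasks on disjoint sets of $k$ points and draw them independently from the prior with $s=m$. All labelings of these $nk$ points are realized by $\mathbb H^n$ with margin $\gamma$, and the other samples carry no information about task $i$. The expected excess error is therefore at least $c_0\sqrt{k/m}$.

If $d\ge1$, we can instead let all tasks equal one task on $D$, drawn from the prior with $s=nm$. This gives $c_0\min\{1,\sqrt{d/(nm)}\}$. The larger of the two bounds proves the theorem.\qed
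\end{proof}

\noindent\textbf{Discussion:} Finiteness of $d_\alpha$ guarantees multi-task learnability at margin $\gamma$ if and only if $\alpha<\gamma^2$.
\begin{enumerate}
\item With a known kernel the excess error is $O(\sqrt{B/(\gamma^2m)})$. Theorem~\ref{thm:mtup} recovers this rate as $n\to\infty$, up to a logarithm, whenever $\alpha/\gamma^2$ is bounded away from one. As $\alpha$ approaches $\gamma^2$, an unbounded overhead appears that no number of tasks removes.
\item The limit can be identified exactly. Suppose that $d_\alpha(\K)<\infty$ for some $\alpha<\gamma^2$, and that for every $n$ the class $\mathbb H^n$ realizes with margin $\gamma$ all labelings of some sets $S_1,\dots,S_n$ of size $r$. Then $r\le\lfloor\kappa_\alpha\rfloor$. Indeed, for small $\eta$ Lemma~\ref{lem:count} has $k=\lfloor\kappa_\alpha\rfloor$, so a larger $r$ would give $2^{rn}\le e^{O(\ln^2n)}(2^r-1)^n$ for all $n$. The family in Theorem~\ref{thm:mtlow} attains $r=\lfloor\kappa_\alpha\rfloor$.
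\end{enumerate}

\section{Lifelong Kernel Learning}\label{sec:ll}

We begin with the guarantee below the threshold. For $\alpha<\gamma^2/2$ let $\gamma_\alpha=\sqrt{\gamma^2-2\alpha}$.

\begin{theorem}\label{thm:llup}
Let $\alpha<\gamma^2/2$, $d_\alpha(\K)\le d$, $0<\gamma'<\gamma_\alpha$ and $\Delta=\gamma_\alpha-\gamma'$. For every environment $Q$,
\begin{equation}\label{eq:uc}
\E\sup_{K\in\K}\Big(er^{\gamma'}_Q(\F_K)-\her^\gamma_z(\F_K)\Big)\le\epsilon:=\frac{4\sqrt B}{\Delta\sqrt m}+2\sqrt{\frac dn}\,\ln\frac{32nm^2B}{\Delta^2}.
\end{equation}
In particular, a minimizer $\hat K\in\K$ of $\her_z^\gamma(\F_K)$ satisfies
\[
\E\,er_Q^{\gamma'}(\F_{\hat K})\le\inf_{K\in\K}er_Q^\gamma(\F_K)+\epsilon .
\]
\end{theorem}
\begin{proof}
Put $\gamma''=\gamma'+\Delta/2$ and $\eta=\Delta^2/4$, so that $\gamma''^2\le\gamma^2-2\alpha-\eta$. Let $z'$ be an independent copy of $z$, drawn from fresh tasks. The ramp loss that falls from $1$ at $\gamma'$ to $0$ at $\gamma''$ is $(2/\Delta)$-Lipschitz, and $\F_K$ has Rademacher complexity at most $\sqrt{B/m}$~\cite{BM}. Symmetrization and contraction within each task therefore give, for each fixed $K$,
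\[
er^{\gamma'}_Q(\F_K)\le\E\,\her_{z'}^{\gamma''}(\F_K)+\frac{4\sqrt B}{\Delta\sqrt m}.
\]
It remains to bound $\E\sup_K(\her^{\gamma''}_{z'}(\F_K)-\her_z^\gamma(\F_K))$.

Condition on the $2n$ samples and apply Lemma~\ref{lem:cells} to the at most $2nm^2$ pairs that lie within a sample. For a cell $C$ and one of these samples $\mathbf s$, let $e_C(\mathbf s)=\min_{K\in C}\her^\gamma_{\mathbf s}(\F_K)$. By Lemma~\ref{lem:dual},
\[
\her^{\gamma''}_{\mathbf s}(\F_K)\le e_C(\mathbf s)\le\her^\gamma_{\mathbf s}(\F_K)\qquad\text{for all }K\in C .
\]
Now exchange $\mathbf z_i$ and $\mathbf z_i'$ according to independent uniform signs $\beta_i$, which preserves the distribution of the data. After the exchange the supremum is at most $\max_C\frac1n\sum_i\beta_i(e_C(\mathbf z_i')-e_C(\mathbf z_i))$. With $N$ cells, this has expectation at most $\sqrt{2\ln N/n}$, which proves~\eqref{eq:uc}. The last claim follows from $\E\,\her^\gamma_z(\F_K)\le er^\gamma_Q(\F_K)$.\qed
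\end{proof}

For normalized kernels, the dimensions $d_\alpha$ characterize such bounds for each individual family.

\begin{corollary}
Suppose that $K(x,x)=B$ for all $K\in\K$ and $x\in X$. A bound of the form~\eqref{eq:uc}, with $\epsilon$ independent of $Q$ and tending to zero as $n=m\to\infty$, holds for all $0<\gamma'<\gamma<\sqrt B$ if and only if $d_\alpha(\K)<\infty$ for all $\alpha>0$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:llup}. If $d_\alpha(\K)=\infty$, round the thresholds to multiples of $\alpha$. By the pigeonhole principle, arbitrarily many pairs are $\alpha/2$-shattered with one common threshold $t$. Put $\gamma^2=(B+t+\alpha/2)/2$ and $\gamma'^2=(B+t-\alpha/2)/2$, so that $0<\gamma'<\gamma<\sqrt B$. Associate with a pair $(x,x')$ the task uniform on $\{(x,1),(x',1)\}$, for which the left side of~\eqref{eq:dual} is $(B+K(x,x'))/2$. Let $Q$ be uniform on the tasks of $2n$ shattered pairs. For every $z$ some kernel exceeds $t+\alpha/2$ on the observed pairs and is below $t-\alpha/2$ on the others. It has $\her_z^\gamma(\F_K)=0$ and $er_Q^{\gamma'}(\F_K)\ge1/4$.\qed
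\end{proof}

We turn to the main lower bound. By rescaling, assume that $B=1$ until Theorem~\ref{thm:q}. Fix an integer $q>1/\gamma^2$, which will be the number of points in a task, and define $\theta\in(0,1)$ by
\[
\theta+\frac{1-\theta}q=\gamma^2,\qquad\text{that is,}\qquad\theta=\gamma^2-\frac{1-\gamma^2}{q-1}.
\]
Choose an integer $r\ge1$ so large that
\begin{equation}\label{eq:r}
\theta+\theta^r\le\gamma^2-\frac{1-\gamma^2}q .
\end{equation}

\noindent\textbf{An environment with a good kernel.}
Finite $q$-regular graphs of arbitrarily large girth exist~\cite{ES}. Taking a bipartite double cover, we obtain a $q$-regular bipartite graph $G$ of girth greater than $4r$, with parts $V$ and $L$ of equal size. Marcus, Spielman and Srivastava~\cite{MSS} proved that every $q$-regular graph has edge signs for which all eigenvalues of the signed adjacency matrix are at most $2\sqrt{q-1}$. For a bipartite graph this bounds the norm. So we can fix signs $\sigma_{\ell v}\in Y$ on the edges of $G$ such that
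\begin{equation}\label{eq:mss}
\sum_{\ell\in L}\Big(\sum_{v\sim\ell}\sigma_{\ell v}f(v)\Big)^2\le4(q-1)\sum_{v\in V}f(v)^2\qquad\text{for all }f:V\to\mathbb R .
\end{equation}

Let $\Gamma$ be the free group with one generator $g_{\ell v}$ for each edge of $G$. Let $\Omega=\{0,1\}^\Gamma$ carry the uniform product measure, which is preserved by the action $(g\omega)(t)=\omega(g^{-1}t)$. The input space is $X_q=V\times\Omega$, with the uniform probability measure $\lambda$. For $(\ell,\omega)\in L\times\Omega$, let the task $P_{\ell,\omega}$ be uniform on the $q$ labeled points
\[
\big((v,g_{\ell v}\omega),\ \sigma_{\ell v}\big),\qquad v\sim\ell .
\]
The environment $Q_0$ draws $(\ell,\omega)$ uniformly.

\begin{lemma}\label{lem:good}
There is a kernel $K_0$ on $X_q$ with $K_0(x,x)=1$ and $er^\gamma_{Q_0}(\F_{K_0})=0$. Moreover, for all $v,v'\in V$, the values of $K_0$ at pairs of distinct points $(v,\omega)$, $(v',\omega')$ lie in an interval that contains $0$ and has length at most $\theta+\theta^r$.
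\end{lemma}
\begin{proof}
Every $g\ne1$ has infinite order and thus fixes only a null set of $\omega$. Hence the set $\Omega_0$ of points with trivial stabilizer is Borel, invariant and of full measure. Form a graph on $(V\cup L)\times\Omega_0$ by joining $(\ell,\omega)$ to $(v,g_{\ell v}\omega)$, for each $v\sim\ell$, with an edge of sign $\sigma_{\ell v}$. Every vertex has exactly one neighbor above each neighbor of its projection to $G$. So paths and cycles project to non-backtracking walks in $G$. Consecutive edges of such a walk carry different generators, so a cycle would produce a nonempty reduced word that fixes a point of $\Omega_0$. The graph is therefore a forest.

Put $K_0(x,x)=1$. If distinct $x,x'\in X_q$ are joined in the forest by a path of $2k$ edges, let $K_0(x,x')$ be $\theta^k$ times the product of the signs on the path. Otherwise let $K_0(x,x')=0$. This function is Borel, because $G$ has only countably many walks. To see that it is positive semidefinite, root a tree of the forest and give the root a standard Gaussian variable. If a vertex has the variable $\xi$, give a child attached by an edge of sign $\sigma$ the variable $\sigma\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'$, with $\xi'$ a fresh standard Gaussian. The covariance of these variables agrees with $K_0$ on that tree, and $K_0$ vanishes between different trees.

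For $\omega\in\Omega_0$, two distinct labeled points of $P_{\ell,\omega}$ satisfy $yy'K_0(x,x')=\theta$. The left side of~\eqref{eq:dual} is then $\theta+(1-\theta)/q=\gamma^2$, so the task is separated with margin $\gamma$.

Finally, by the girth condition there is at most one non-backtracking walk from $v$ to $v'$ of length at most $2r$. It accounts for at most one value of $K_0$ at distinct points, of modulus at most $\theta$. All other values lie in $[-\theta^r,\theta^r]$.\qed
\end{proof}

\noindent\textbf{Separable kernels are not good.}
We measure a kernel by its unnormalized alignment with the labels~\cite{CSEK}:
\[
\al_P(K)=\E_{(x,y),(x',y')\sim P}\,[yy'K(x,x')],\qquad\al_Q(K)=\E_{P\sim Q}\,\al_P(K),
\]
where the two examples are independent. We have $\al_{Q_0}(K_0)=\gamma^2$, while the identity kernel has alignment $1/q$. The next lemma is a signed version of the known spectral bound for Bernoulli shifts~\cite{LN,BSV}.

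\begin{lemma}\label{lem:sep}
Every $1$-bounded separable kernel $K$ on $X_q$ has $\al_{Q_0}(K)\le4/q$.
\end{lemma}
\begin{proof}
It suffices to show that every $f\in L^2(\lambda)$ satisfies
\begin{equation}\label{eq:gap}
\sum_{\ell\in L}\int\Big(\sum_{v\sim\ell}\sigma_{\ell v}f(v,g_{\ell v}\omega)\Big)^2d\omega\le4(q-1)\sum_{v\in V}\int f(v,\omega)^2\,d\omega .
\end{equation}
Indeed, summing~\eqref{eq:gap} over the features $f_i$ of $K$, using $\sum_if_i^2\le1$ and dividing by $q^2|L|$ gives $\al_{Q_0}(K)\le4(q-1)/q^2$.

The functions $\chi_I(\omega)=(-1)^{\sum_{t\in I}\omega(t)}$, for finite $I\subset\Gamma$, form an orthonormal basis of $L^2(\Omega)$, and $\chi_{gI}(g\omega)=\chi_I(\omega)$. Write $f(v,\cdot)=\sum_I\hat f(v,I)\chi_I$. By Parseval's identity, \eqref{eq:gap} becomes
\[
\sum_{\ell,I}\Big(\sum_{v\sim\ell}\sigma_{\ell v}\hat f(v,g_{\ell v}I)\Big)^2\le4(q-1)\sum_{v,I}\hat f(v,I)^2 .
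\]
For the terms with $I=\emptyset$ this is~\eqref{eq:mss}. On nonempty finite sets $\Gamma$ acts freely, since every $g\ne1$ has infinite order. As in Lemma~\ref{lem:good}, the graph joining $(\ell,I)$ to $(v,g_{\ell v}I)$ for $I\ne\emptyset$ is therefore a union of $q$-regular trees. The adjacency operator of such a tree has norm $2\sqrt{q-1}$~\cite{Kesten}, and signs cannot increase it. This gives the inequality for the remaining terms.\qed
\end{proof}

\noindent\textbf{Learners cannot beat separable kernels.}
Enumerate $\Gamma$, so that $\Omega=\{0,1\}^{\mathbb N}$. A \emph{cylinder of depth $k$} is a set of points $(v,\omega)$ with prescribed $v,\omega_1,\dots,\omega_k$. Draw independent fair bits $\tau(v,u)$ for all $v\in V$ and all finite binary strings $u$, and define
\[
T(v,\omega)=(v,\omega'),\qquad\omega_k'=\omega_k\oplus\tau(v,\omega_1\dots\omega_{k-1}).
\]
Every such $T$ is a homeomorphism of $X_q$. Let $Q_T$ be obtained from $Q_0$ by applying $T$ to all inputs. Let $\K_q$ be the family of all kernels $K_T(x,x')=K_0(T^{-1}x,T^{-1}x')$. Then $Q_T$ is $\gamma$-realizable by $\K_q$. Lemma~\ref{lem:sep} holds for $Q_T$ too, since $K(T\cdot,T\cdot)$ is separable whenever $K$ is.

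\begin{lemma}\label{lem:hide}
Fix a kernel learner and $n,m$. Draw $T$ at random, and then draw $z$ from $Q_T$. Almost surely $\al_{Q_T}(\hat K)\le4/q$.
\end{lemma}
\begin{proof}
We first approximate an arbitrary $1$-bounded kernel $K$. Let $C$ and $C'$ be the cylinders of depth $k$ that contain $x$ and $x'$. Define $K^{(k)}(x,x')$ to be the $\lambda\otimes\lambda$-average of $K$ over $C\times C'$ if $C\ne C'$, and to be $1$ if $C=C'$. Choose one uniform point from each cylinder, independently. Their expected Gram matrix is positive semidefinite, has these averages off the diagonal, and has diagonal entries at most $1$. Hence $K^{(k)}$ is a $1$-bounded kernel of finite rank, and in particular separable. By the martingale convergence theorem, the set
\[
\mathcal N(K)=\{(x,x'):x\ne x',\ K^{(k)}(x,x')\not\to K(x,x')\}
\]
is $\lambda\otimes\lambda$-null. The pairs within tasks of $Q_T$ also form a null set, so we still have to show that they avoid $\mathcal N(\hat K)$. Membership in $\mathcal N(\hat K)$ is a Borel condition on $z$, the seed, $x$ and $x'$.

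Generate $z$ by drawing $z^0$ from $Q_0$, independently of $T$, and applying $T$ to its inputs. Independently draw a new task from $Q_0$ and a uniformly random pair $x=(v,\omega)$, $x'=(v',\omega')$ of distinct inputs of that task. Then $v\ne v'$. Almost surely neither point occurs in $z^0$, so there is a depth $k$ at which their cylinders contain no input of $z^0$.

Condition on $z^0$, $x$, $x'$ and the seed. Condition also on all bits of $\tau$, except for the bits $\tau(v,\omega_1\dots\omega_j)$ and $\tau(v',\omega_1'\dots\omega_j')$ with $j\ge k$. The excepted bits are not used in computing $z$, so $\hat K$ is now fixed. The first $k$ binary coordinates of $Tx$ and $Tx'$ are fixed as well, and their remaining coordinates are independent fair bits. Thus $(Tx,Tx')$ is uniform on a product of two cylinders, and it lies in $\mathcal N(\hat K)$ with probability zero.

By Fubini's theorem, for almost all $T$, $z$ and seeds, $\hat K^{(k)}$ converges to $\hat K$ at every pair of distinct inputs of $Q_T$-almost every task. At equal inputs we have $yy'=1$ and $\hat K\le1=\hat K^{(k)}$. Bounded convergence and Lemma~\ref{lem:sep} give
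\[
\al_{Q_T}(\hat K)\le\lim_{k\to\infty}\al_{Q_T}(\hat K^{(k)})\le4/q .
\]
\qed
\end{proof}

\noindent\textbf{From alignment to error.}
We use the pointwise powers $K^j$, which are again $1$-bounded kernels. Approximating a threshold by a polynomial in this way is a device from~\cite{SSS}.

\begin{lemma}\label{lem:poly}
Let $0<\gamma'\le1$, and let $\psi(t)=\sum_ja_jt^j$ be an odd polynomial with $|\psi|\le1$ on $[-1,1]$ and $\psi\ge b$ on $[\gamma',1]$. For every $1$-bounded kernel $K$ and every environment $Q$ of finitely supported tasks,
\[
er_Q^{\gamma'}(\F_K)\ge\frac b2-\frac12\sum_j|a_j|\sqrt{\al_Q(K^j)} .
\]
\end{lemma}
\begin{proof}
Let $h=\langle w,\phi(\cdot)\rangle\in\F_K$ and $e=er_P^{\gamma'}(h)$. Since $|h|\le1$ and $b\le1$, we have $\E_P\,\psi(yh(x))\ge b(1-e)-e\ge b-2e$. Since $\psi$ is odd,
\[
\E_P\,\psi(yh(x))=\sum_ja_j\big\langle w^{\otimes j},\E_P[y\,\phi(x)^{\otimes j}]\big\rangle\le\sum_j|a_j|\sqrt{\al_P(K^j)} .
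\]
Take the infimum of $e$ over $h$, average over $P\sim Q$, and apply Jensen's inequality.\qed
\end{proof}

Combining these lemmas gives the two final results, which we state for general $B$.

\begin{theorem}\label{thm:q}
Let $q>B/\gamma^2$ be an integer and $2\alpha=\gamma^2-(B-\gamma^2)/q$. There is a family $\K$ on $[0,1]$ with $d_\alpha(\K)=0$ such that every kernel learner has a $\gamma$-realizable environment $Q$ on which, for all $n$ and $m$, almost surely
\[
er_Q^{\gamma'}(\F_{\hat K})\ge\frac{\gamma'}{2\sqrt B}-\frac1{\sqrt q}\qquad\text{for all }0<\gamma'\le\sqrt B .
\]
\end{theorem}
\begin{proof}
Let $B=1$. All uncountable standard Borel spaces are isomorphic, so we may work on $X_q$ with the family $\K_q$. Each $T$ is a bijection that preserves the coordinate $v$. By Lemma~\ref{lem:good} and~\eqref{eq:r}, the values of $\K_q$ at any pair lie in an interval of length $2\alpha$. Hence $d_\alpha(\K_q)=0$.

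For every $j\ge1$, the rule that outputs $\hat K^j$ is itself a kernel learner. Apply Lemma~\ref{lem:hide} to the countably many triples $(n,m,j)$. By Fubini's theorem there is one $T$ such that, for $Q=Q_T$ and all $n$ and $m$, almost surely $\al_Q(\hat K^j)\le4/q$ for all $j$. On this event Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:final}
er_Q^{\gamma'}(\F_{\hat K})\ge\frac b2-\frac1{\sqrt q}\sum_j|a_j|
\end{equation}
for all admissible $\gamma'$, $\psi$ and $b$. Take $\psi(t)=t$ and $b=\gamma'$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
There is a family $\K$ on $[0,1]$ with $d_{\gamma^2/2}(\K)=0$ that has the following property. For all $\gamma',\epsilon>0$ and every kernel learner there is a $\gamma$-realizable environment $Q$ on which, for all $n$ and $m$, almost surely
\[
er_Q^{\gamma'}(\F_{\hat K})\ge\frac12-\epsilon .
\]
\end{theorem}
\begin{proof}
Let $B=1$. We may work on the disjoint union of the spaces $X_q$ over all $q>1/\gamma^2$. Extend each kernel of $\K_q$ by the identity kernel outside $X_q\times X_q$, and let $\K$ be the union of the extended families. The diagonal values are all $1$, and the intervals in Lemma~\ref{lem:good} contain $0$. Therefore $d_{\gamma^2/2}(\K)=0$.

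We may assume that $\gamma',\epsilon\le1$. Approximate $(1-\epsilon/2)\max\{-1,\min\{1,t/\gamma'\}\}$ within $\epsilon/2$ on $[-1,1]$ by a polynomial, and let $\psi$ be its odd part. It satisfies the conditions of Lemma~\ref{lem:poly} with $b=1-\epsilon$. Choose $q>1/\gamma^2$ with $\sum_j|a_j|\le\epsilon\sqrt q/2$. Restricted to $X_q$, the learner is a kernel learner on $X_q$, and~\eqref{eq:final} gives the claim.\qed
\end{proof}

\noindent\textbf{Discussion:} Finiteness of $d_\alpha$ guarantees that a kernel with some positive margin can be learned if and only if $\alpha<\gamma^2/2$. Moreover, the complexity assumption of~\cite{PB} cannot be dropped in exchange for rates that depend on the environment. Since the learner in Theorem~\ref{thm:main} may output any kernel, no universally consistent lifelong kernel learner exists.
\begin{enumerate}
\item The margin $\gamma_\alpha$ in Theorem~\ref{thm:llup} is optimal up to a constant factor. Suppose that $\gamma^2\le B/2$ and $4\gamma_\alpha<\gamma'\le\gamma$. Put $q=\lfloor(B-\gamma^2)/\gamma_\alpha^2\rfloor$, so that $q\ge B/(4\gamma_\alpha^2)>B/\gamma^2$. The family of Theorem~\ref{thm:q} then has $d_\alpha=0$, and the error at margin $\gamma'$ never falls below $(\gamma'-4\gamma_\alpha)/(2\sqrt B)$.

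\item For $\gamma^2/2\le\alpha<\gamma^2$ transfer is still possible, if it need not take the form of a kernel. A learner can store its samples, add the sample of the new task, shuffle the tasks and run the algorithm of Theorem~\ref{thm:mtup}. By exchangeability, its expected error on the new task exceeds $\inf_Ker_Q^\gamma(\F_K)$ by at most the bound of that theorem.

\item A fixed hard environment requires the good kernel to be non-separable. For $\gamma'<\gamma$ there is a learner on $[0,1]$ with
\[
\limsup_{n=m\to\infty}\E\,er_Q^{\gamma'}(\F_{\hat K})\le er_Q^\gamma(\F_K)
\]
for every $Q$ and every $B$-bounded separable $K$. To see this, fix $\gamma''\in(\gamma',\gamma)$. Enumerate as $K_1,K_2,\dots$ the $B$-bounded kernels whose feature maps $\phi_i$ are dyadic step functions with finitely supported rational values in $\ell_2$. These maps approximate the feature map $\phi$ of $K$ in $L^1$ of the mean input distribution of $Q$. By Markov's inequality,
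\[
er_Q^{\gamma''}(\F_{K_i})\le er_Q^\gamma(\F_K)+\E\|\phi-\phi_i\|/(\gamma-\gamma'').
\]
Now apply Theorem~\ref{thm:llup}, with margins $\gamma'<\gamma''$, to $\{K_1,\dots,K_n\}$, which has $d_0\le\log_2n$.

\item For distribution-free guarantees, such as those of~\cite{PB}, the threshold is $\gamma^2/2$ even on countable domains, where all kernels are separable. Let $B=1$ and $X=V\times\mathbb N$. For each sequence $\ell_1,\ell_2,\dots\in L$ take the kernel that equals $1$ on the diagonal, equals $\theta\sigma_{\ell_iv}\sigma_{\ell_iv'}$ at $((v,i),(v',i))$ for distinct $v,v'\sim\ell_i$, and vanishes elsewhere. Two vertices of $V$ have at most one common neighbor, so this family has $d_{\theta/2}=0$. Let task $i$ be uniform on the points $((v,i),\sigma_{\ell_iv})$ with $v\sim\ell_i$, and let $Q$ be uniform on the first $N$ tasks. It is $\gamma$-realizable.

Draw the $\ell_i$ independently and uniformly. For an unobserved task, $\ell_i$ is independent of $\hat K$, so~\eqref{eq:mss} gives $\E\,\al_Q(\hat K^j)\le4/q+n/N$. Apply Lemma~\ref{lem:poly} and let $N\to\infty$. For all $n$ and $m$, the worst-case expected error is then at least the right side of~\eqref{eq:final}. Taking the union over $q$ as in Theorem~\ref{thm:main} makes it at least $1/2$ at every positive margin.
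\end{enumerate}

\section{Conclusions}\label{sec:conc}

The benefit of many tasks in kernel learning does not require finite pseudodimension. It requires control of the kernel family at one scale, which may be anything below $\gamma^2$ if the goal is to predict, and anything below $\gamma^2/2$ if the goal is to produce a kernel. Neither constant can be increased. At the second one, a learner with any finite amount of data may be unable to find a useful kernel although a perfect one exists.

Several questions remain. Our multi-task bounds match only up to logarithms, and the best attainable lifelong margin is determined only up to a constant factor. We have not shown that the rate in Theorem~\ref{thm:llup} is optimal, and we have not considered the running time of the learners.

\appendix
\section{Proof of Lemma~\ref{lem:cells}}\label{app}

We follow the disambiguation argument of~\cite{AHHM}. A \emph{coordinate} is a triple $(x,x',t)$, where $(x,x')$ is one of the given pairs and $t\in\eta\mathbb Z\cap[-B,B]$. The number $J$ of coordinates satisfies $J+1\le4MB/\eta$. Associate with each $K\in\K$ the partial sign vector that equals $+1$ where $K(x,x')>t+\alpha$, equals $-1$ where $K(x,x')<t-\alpha$, and is undefined elsewhere.

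For a set $H$ of such vectors, let $s(H)$ be the number of sets of coordinates on which $H$ realizes all sign patterns. The empty set counts if $H\ne\emptyset$. Since $d_\alpha(\K)\le d$, we have $s(H)\le(J+1)^d$. Let $H_+$ and $H_-$ consist of the vectors of $H$ that equal $+1$ and $-1$, respectively, at a coordinate $i$. Then
\[
s(H_+)+s(H_-)\le s(H).
\]
Indeed, a set counted on the left avoids $i$ and is counted on the right. If it is counted twice on the left, then its union with $\{i\}$ is counted on the right as well.

Given $K$, we complete its vector as follows. Start with $H$ equal to the set of all the vectors, and scan the coordinates in a fixed order. At each coordinate guess the sign with the larger $s(H_\pm)$, preferring $+1$ in a tie. If the vector of $K$ has the opposite sign, write down that sign, record the coordinate, and restrict $H$ to the vectors with that sign. Otherwise write down the guess and leave $H$ unchanged.

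Each record at least halves $s(H)$, and $H$ always contains the vector of $K$. So there are at most $d\log_2(J+1)$ records. The recorded coordinates determine the completed vector, and hence there are at most
\[
(J+1)^{d\log_2(J+1)}\le\exp\big(2d\ln^2(4MB/\eta)\big)
\]
completed vectors. Group the kernels by their completed vectors. If $K(x,x')-K'(x,x')>2\alpha+\eta$ at a given pair, some grid point $t$ satisfies $K'(x,x')+\alpha<t<K(x,x')-\alpha$. The vectors of $K$ and $K'$ then have opposite signs at $(x,x',t)$, so the two kernels lie in different groups.\qed

\end{document}
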